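# A Short Regret Analysis for Clustered and Non-stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DyClu algorithm of Li, Wu and Wang uses one homogeneity test both to detect changes and to pool users in linear bandits. Its regret theorem charges a constant for each stationary period. We show that no algorithm can meet this guarantee, because the charge must grow like $\log T$. We then give a short proof of the corrected bound, for inputs tuned to the horizon and periods of at least polylogarithmic length. The proof covers the published change detector when jumps are large relative to the noise. It covers jumps of every size when that detector is replaced by a two-sample version of the same test.

## 1 Introduction

A learner serving many users benefits from sharing observations among similar users, and from setting observations aside when a user's preferences change. Li et al. (2020) address both needs with DyClu. Suppose that $T$ rounds contain $\Gamma$ stationary periods in total, and $m$ distinct parameters with frequencies $p_1,\dots,p_m$. Under the assumptions recalled in Section 3.1, their main theorem asserts that

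$$R_T=O\Big(\sigma d\sqrt T\log T\sum_{k=1}^m\sqrt{p_k}+\Gamma C\Big),\qquad C=\frac1{1-\delta_e}+\frac{\sigma^2}{\gamma^2\lambda'^2}\log\frac d{\delta'},\tag{1}$$

with probability at least $(1-\delta)(1-\frac{\delta_e}{1-\delta_e})(1-\delta')$.

The original proof counts the rounds in which the pooled data differ from the set of all past observations with the current parameter. These two sets differ forever once one such observation is discarded, and every reset discards an observation. The proof also applies the error probability of a single fixed-design test to all the adaptive tests at once.

The statement itself needs repair: **(1) is false as printed**, for DyClu and for every other algorithm (Theorem 1). We prove it with $C$ replaced by

$$\widetilde C=\Big(\frac1{\lambda'}+\frac{\sigma^2}{\gamma^2\lambda'^2}\Big)\log\frac{dT}{\delta'}.\tag{2}$$

The simplification is to stop asking that the pool be correct. It suffices that the pool *contain* a non-random set of correct observations, and that the rest have a bounded residual sum. The standard LinUCB argument then applies to a slightly shifted parameter. Every test is handled by the triangle inequality. This removes the noncentral $\chi^2$ laws, the type-I and type-II error calculations, the posterior probabilities of cluster membership and the distribution of the detection delay.

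Apart from the necessary logarithm, our result (Theorem 2) falls short of the printed statement in three ways.

- The inputs are tuned to the horizon.
- Periods ending in a change need a minimum length. The original proof also uses a minimum length, although its theorem does not list one.
- For the published detector, jumps must be at least of order $\sigma\sqrt{\log T/\lambda'}$. We handle smaller jumps only by changing the detector.

## 2 Related work

We know of no proof of (1) other than the original one. Our ingredients come from two lines of work.

**Non-stationary bandits.** The closest work is Gafni et al. (2026b), who observe that the DyClu analysis overlooks contamination of the stored models. They study tracking a scalar mean with recurring values. Using sample splitting and a cap on reuse, they need no minimum period length. Gafni et al. (2026a,b) prove lower bounds of order $\Gamma\log(T/\Gamma)$ on the expected tracking error. Theorem 1 is a high-probability bandit version of that phenomenon, proved by a change of measure in the style of Garivier and Moulines (2011). Our alternative detector is the usual generalized likelihood ratio scan; see Besson et al. (2022) and, for linear models, Ding et al. (2020).

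**Online clustering of bandits.** Gentile et al. (2014) introduced the context assumption and the strategy of waiting until design matrices are well conditioned. Li et al. (2025) question whether that assumption can be satisfied. Lemma 1 shows that it forces $d=1$, so we work under a weaker small-ball condition, in the spirit of Koltchinskii and Mendelson (2015). The optimism argument is due to Abbasi-Yadkori et al. (2011). Separating a contamination term from a least-squares error is standard for corrupted bandits (Bogunovic et al., 2021).

## 3 Methodology

We recall the model, record two properties of the test, describe the algorithm and state the results.

### 3.1 Problem formulation

In round $t$, user $i_t$ arrives with a set $C_t$ of $K$ arms in the unit ball of $\mathbb R^d$. The learner plays $x_t\in C_t$ and observes $y_t=x_t^\top\theta_t+\eta_t$, where $\|\theta_t\|\le1$ and $\eta_t\sim N(0,\sigma^2)$ is fresh noise. The sequence $(i_t,\theta_t)$ is arbitrary and fixed in advance. The regret is $R_T=\sum_t r_t$, where $r_t=(x_t^*-x_t)^\top\theta_t$ and $x_t^*$ is a best arm.

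A *period* is a maximal stretch of one user's visits with a constant parameter. There are $\Gamma$ periods over all users. The distinct parameters are $\phi_1,\dots,\phi_m$, and $\phi_k$ governs $p_kT$ rounds.

**Assumption 1 (Change detectability).** At each change from $\phi$ to $\phi'$, a fraction at least $\rho>0$ of the arms satisfy $|x^\top(\phi-\phi')|>\Delta$. In particular, $\Delta<\|\phi-\phi'\|\le2$.

**Assumption 2 (Separateness).** Distinct parameters are at distance at least $\gamma\in(0,2]$.

**Assumption 3 (Context regularity).** The arms are i.i.d. copies of a vector $X$ with $\lambda_{\min}(\mathbb E XX^\top)=\lambda'>0$ and sub-Gaussian variance parameter $\varsigma^2\le\lambda'^2/(8\log 4K)$.

The wording of Li et al. (2020) attaches $\varsigma^2$ to $z^\top X$ for unit vectors $z$. Gentile et al. (2014), whom they cite, attach it to $(z^\top X)^2$. We allow either reading.

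**Lemma 1.** *Assumption 3 implies that $d=1$ and that, with $\kappa=\lambda'/20$,*

$$\mathbb P\Big(\min_{x\in C_t}(z^\top x)^2\ge4\kappa\Big)\ge\frac34\quad\text{for every unit vector }z.\tag{3}$$

The proof is in Appendix A. Our analysis uses only independence of the arm sets and (3), which forces $\kappa\le1/4$. Condition (3) can hold in every dimension, for instance when $X$ is uniform on the sphere.

### 3.2 Test statistic for homogeneity

For a set $H$ of rounds, let $A_H=\sum_{t\in H}x_tx_t^\top$, $b_H=\sum_{t\in H}x_ty_t$ and $\vartheta_H=A_H^+b_H$, where $^+$ denotes the pseudoinverse. Write $\|v\|_A=\sqrt{v^\top Av}$ and define

$$w_H(\theta)=\|\vartheta_H-\theta\|_{A_H},\qquad Z_H(\theta)=\sum_{t\in H}x_t(y_t-x_t^\top\theta).$$

Since $Z_H(\theta)=A_H(\vartheta_H-\theta)$ and $A_H\preceq|H|\mathbf I$,

$$w_H(\theta)=\|Z_H(\theta)\|_{A_H^+},\qquad \|Z_H(\theta)\|\le\sqrt{|H|}\,w_H(\theta).\tag{4}$$

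DyClu uses the known-variance form of the statistic of Chow (1960):

$$s(H,J)=\big[w_H(\vartheta_{H\cup J})^2+w_J(\vartheta_{H\cup J})^2\big]/\sigma^2 .$$

**Lemma 2.** *Let $H$ and $J$ be disjoint or equal, and let $\theta\in\mathbb R^d$.*

*(i) $\sigma^2s(H,J)\le w_H(\theta)^2+w_J(\theta)^2$.*

*(ii) If $0\preceq D\preceq A_H$ and $D\preceq A_J$, then $\|\vartheta_H-\vartheta_J\|_D\le\sigma\sqrt{2s(H,J)}$. In particular, $A_J\preceq A_H$ implies $w_J(\theta)\le w_H(\theta)+\sigma\sqrt{2s(H,J)}$.*

*Proof.* The squared loss of $\theta$ on $H$ is $w_H(\theta)^2$ plus a constant. So $\vartheta_{H\cup J}$ minimizes $w_H^2+w_J^2$, which gives (i). For (ii), apply the triangle inequality through $\vartheta_{H\cup J}$ and use $a+b\le\sqrt{2(a^2+b^2)}$. The last claim follows by taking $D=A_J$. ∎

### 3.3 Algorithm

A *model* is a set of stored rounds. Each user has a current model, initially empty. A *reset* archives it, starts an empty model and discards the present observation.

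**• Pooling and arm selection.** Let $H$ be the current model of user $i_t$ at the start of round $t$. The pool $V_t$ is the union of all current and archived models $J$ with $s(H,J)\le\upsilon^c$. As in the appendix of Li et al. (2020), these tests use the data through round $t-1$. With $M=\lambda\mathbf I+A_{V_t}$, the learner plays

$$x_t\in\arg\max_{x\in C_t}\ x^\top M^{-1}b_{V_t}+\alpha(|V_t|)\,\|x\|_{M^{-1}},$$

where $\alpha(j)=\sigma\sqrt{d\log(1+j/(d\lambda))+2\log(1/\delta)}+\sqrt\lambda$.

**• Change detection.** After observing $y_t$, the learner applies one of two rules.

- *One-sample detector (the published rule).* Flag $t$ if $s(H,\{t\})>\upsilon^e$. Reset, clearing all of this user's flags, if the flagged fraction of the user's last $\min(|H|,\tau)$ visits exceeds
$$\mathbb P(\chi_1^2>\upsilon^e)+\sqrt{\log(1/\delta_e)/(2\tau)}.$$
An empty window has fraction zero. If there is no reset and $t$ is unflagged, add $t$ to $H$.
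- *Split detector.* Reset if $H\cup\{t\}$ can be cut into an earlier part $H'$ and a later part $H''$ with $s(H',H'')>\upsilon^e$. Otherwise add $t$ to $H$.

**• Inputs.** Take any $\lambda>0$, $\delta,\delta'\in(0,1)$ and $\delta_e\in[\delta',1)$. Set

$$L=\Big\lceil2d\log\frac{3T}{\kappa\delta'}\Big\rceil,\qquad\tau=8L,\qquad\upsilon^e=40L,\qquad\upsilon^c=160L.\tag{5}$$

These choices do not require knowledge of $\gamma$, $\Delta$, $\rho$, $m$ or $\Gamma$.

### 3.4 Regret analysis

We first show that (1) must be corrected.

**Theorem 1.** *There is a fixed arm distribution and a fixed parameter set satisfying Assumptions 1–3, with one user, $d=\sigma=1$ and $K=m=2$, for which the following holds along a sequence $T\to\infty$. For every algorithm, some placement of $\Gamma=T^{2/3-o(1)}$ periods gives*

$$\mathbb P\big(R_T\ge\Gamma\log T/3000\big)\ge1-o(1).$$

*Each period has length at least $T^{1/3}$, and $p_1,p_2\ge1/3$.*

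The proof is in Appendix C. For fixed $\delta$, $\delta'$ and $\delta_e<1/2$, statement (1) promises $R_T=O(\Gamma)$ on these instances with probability bounded away from zero. It therefore fails for every hidden constant independent of $T$ and of the change points, even one that depends on fixed inputs of DyClu.

For the upper bound, define

$$\beta=\sigma\sqrt{20L},\qquad\ell=\tau+\Big\lceil\frac{128\beta^2}{\kappa\gamma^2}\Big\rceil,\qquad h=\Big\lceil\frac{20\ell}\kappa\Big\rceil=O\Big(\frac L\kappa+\frac{\sigma^2L}{\gamma^2\kappa^2}\Big).$$

Let $S_{\min}$ be the length of the shortest period that ends in a change, or $\infty$ if there is none.

**Theorem 2.** *Suppose the arm sets are independent and satisfy (3), Assumption 2 holds, and the inputs are (5). Suppose also that either*

*(a) the one-sample detector is used, $S_{\min}\ge h+32\tau^2/\kappa$, and Assumption 1 holds with $\Delta\ge5\beta/\sqrt\kappa$; or*

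*(b) the split detector is used and $S_{\min}\ge h$.*

*Then, with probability at least $1-m\delta-\delta'$,*

$$R_T\le4\alpha(T)\sqrt{2dT\log\Big(1+\frac T{d\lambda}\Big)}\sum_{k=1}^m\sqrt{p_k}+c\,\Gamma h,$$

*where $c=7$ if $d=1$, and $c=4+m\log T$ otherwise.*

To compare with (1), impose Assumption 3, so that $c=7$ and $\kappa=\lambda'/20$. Use $\delta/(2T)$ and $\delta'/2$ in place of $\delta$ and $\delta'$. The success probability is then at least the one claimed in (1). We may assume $T\ge1/\lambda'$, since otherwise $R_T\le2/\lambda'$. Hence $h=O(\widetilde C)$. Suppressing $\lambda$ and $\delta$ as (1) does, we obtain

$$R_T=O\Big(\sigma d\sqrt T\log T\sum_{k=1}^m\sqrt{p_k}+\Gamma\widetilde C\Big).$$

**Case 1: one stationary user.** The conditions on $S_{\min}$ and $\Delta$ are void. DyClu with its published detector attains the LinUCB rate.

**Case 2: $n$ stationary users.** These conditions are again void. The additive term is $O(n\widetilde C)$, and the leading term is that of a learner who knows the clusters.

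**Case 3: frequent changes.** On the instances of Theorem 1, part (b) gives $R_T=O(\Gamma\log T)$, which matches the lower bound.

## 4 Conclusion

A pool need only contain the right non-random set of observations and have a bounded remainder. This gives a short proof of the DyClu bound, with one additional logarithm that no algorithm can avoid.

We leave open the published detector at fixed $\Delta/\sigma$ as $T\to\infty$. A lower threshold would discard valid observations according to their noise, and our argument does not control the resulting bias. We also leave open periods shorter than Theorem 2 allows.

## Appendix A. Proof of Lemma 1

We have $\lambda'\le1$ and $\varsigma^2\le\lambda'^2/11$. Recall that a sub-Gaussian variance parameter bounds the variance.

Suppose $\varsigma^2$ refers to $z^\top X$. Then $(z^\top\mathbb EX)^2\ge\lambda'-\varsigma^2\ge10\lambda'/11$ for every unit $z$. No unit vector is orthogonal to $\mathbb EX$, so $d=1$. Since $\sqrt{10/11}-\sqrt{1/5}>1/2$, the event $X^2<\lambda'/5$ requires a one-sided deviation of $X$ by at least $\sqrt{\lambda'}/2\ge\lambda'/2$.

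Suppose instead that $\varsigma^2$ refers to $(z^\top X)^2$. Then $\mathbb E(z^\top X)^4\le\frac{12}{11}\big(\mathbb E(z^\top X)^2\big)^2$ for unit $z$, and by homogeneity for all $z$. If $d\ge2$, let $Y_1,Y_2$ be two coordinates of $(\mathbb EXX^\top)^{-1/2}X$. Averaging over directions gives the contradiction

$$\frac{12}{11}\ge\frac1{2\pi}\int_0^{2\pi}\mathbb E(Y_1\cos\omega+Y_2\sin\omega)^4\,d\omega=\frac38\,\mathbb E(Y_1^2+Y_2^2)^2\ge\frac32.$$

So $d=1$, and $X^2<\lambda'/5$ requires a downward deviation of $X^2$ by at least $\lambda'/2$.

In both cases $\mathbb P(X^2<\lambda'/5)\le e^{-\lambda'^2/(8\varsigma^2)}\le1/(4K)$. A union bound over the $K$ arms gives (3). ∎

## Appendix B. Proof of Theorem 2

A *run* is a set of consecutive visits within one period. A round is *settled* if at least $h$ rounds of its period precede it. Let $N_t$ be the set of settled rounds before $t$ whose parameter is $\theta_t$. None of these sets is random.

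The following relations are immediate from the definitions, $\gamma\le2$ and $\kappa\le1/4$:

$$\sigma^2\upsilon^e=2\beta^2,\qquad\sigma^2\upsilon^c=8\beta^2,\qquad8\beta<\gamma\sqrt{\kappa\ell/2},\tag{6}$$

$$\kappa(h-\ell)/2\ge9\ell,\qquad\beta\sqrt h\le\ell,\qquad6\beta\sqrt\ell\le\gamma\ell\le2\ell.\tag{7}$$

We use three lemmas. Only the first involves probability.

**Lemma 3 (Concentration).** *With probability at least $1-m\delta-\delta'$, all of the following hold.*

- *(G1) Let $J$ be a run or a set $N_t$, with $|J|\ge\tau$. For every unit $z$, at least half of the rounds $u\in J$ have $(z^\top x_u)^2\ge\kappa$. Hence $A_J\succeq\frac12\kappa|J|\mathbf I$.*
- *(G2) Every run $J$ with parameter $\phi$ has $w_J(\phi)\le\beta$.*
- *(G3) For every $t$, $\|Z_{N_t}(\theta_t)\|_{(\lambda\mathbf I+A_{N_t})^{-1}}+\sqrt\lambda\le\alpha(|N_t|)$.*

We work on this event from now on.

**Lemma 4 (Detection).** *Each change causes one reset, by the $\ell$-th round of the new period unless the horizon ends first. There are no other resets. Each model is therefore a union $P\cup Q$, where:*

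- *the core $P$ consists of all elapsed rounds of one period, except at most its first $\ell$;*
- *the tail $Q$ lies in the first $\ell$ rounds of that user's next period.*

*Call the parameter $\phi$ of the core's period the label of the model. Then $w_{P\cup Q}(\phi)\le2\beta$ and $\|Z_Q(\phi)\|\le\ell$.*

**Lemma 5 (Pooling).** *Let $g_k$ be the number of periods with parameter $\phi_k$. If $t$ is settled and $\theta_t=\phi_k$, then*

$$N_t\subseteq V_t,\qquad\|Z_{V_t\setminus N_t}(\phi_k)\|\le B_k:=(2g_k+\gamma\Gamma)\ell.$$

*Proof of Theorem 2.* At most $\Gamma h$ rounds are unsettled, and at most $mh\le\Gamma h$ settled rounds have $|N_t|<h$. Together they cost at most $4\Gamma h$.

Consider any other round $t$, with $\theta_t=\phi_k$ and $j=|N_t|\ge h$. For a given $k$, each value of $j$ occurs at most once. Put

$$M=\lambda\mathbf I+A_{V_t},\qquad M_t=\lambda\mathbf I+A_{N_t},\qquad v=M^{-1}Z_{V_t\setminus N_t}(\phi_k).$$

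Lemma 5 and (G1) give $M\succeq M_t\succeq\frac12\kappa j\,\mathbf I\succeq\mathbf I$ and $\|v\|\le2B_k/(\kappa j)$. By (G3),

$$\|M^{-1}b_{V_t}-(\phi_k+v)\|_M=\|Z_{N_t}(\phi_k)-\lambda\phi_k\|_{M^{-1}}\le\alpha(j)\le\alpha(|V_t|).$$

So the arm rule is optimistic for the shifted parameter $\phi_k+v$. This gives $(x_t^*-x_t)^\top(\phi_k+v)\le2\alpha(|V_t|)\|x_t\|_{M^{-1}}$, and hence

$$r_t\le2\alpha(T)\|x_t\|_{M_t^{-1}}+\|x_t^*-x_t\|\,\|v\|.\tag{8}$$

Apply Lemma 6(ii) to the settled rounds with parameter $\phi_k$. By Cauchy–Schwarz, the terms $\|x_t\|_{M_t^{-1}}$ in (8) for this $k$ sum to at most $\sqrt{2dp_kT\log(1+T/(d\lambda))}$. It remains to handle $v$, using $\sum_kB_k=(2+m\gamma)\Gamma\ell$.

*Any $d$.* The last term of (8) is at most $4B_k/(\kappa j)$. Its sum over $k$ and $2\le j\le T$ is at most $16m\Gamma\ell\log T/\kappa\le m\Gamma h\log T$.

*The case $d=1$.* Here $r_t=|x_t^*-x_t|\,|\phi_k|$, so we may assume $\phi_k\ne0$. If $|v|\le|\phi_k|/2$, the last term of (8) is at most $r_t/2$, and so $r_t\le4\alpha(T)\|x_t\|_{M_t^{-1}}$.

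Otherwise $j<4B_k/(\kappa|\phi_k|)$. Each such round costs at most $2|\phi_k|$, for a total of at most $8B_k/\kappa$. The parameters are $\gamma$-separated in $[-1,1]$, so $m\gamma\le2+\gamma\le4$. Summing over $k$ gives at most $48\Gamma\ell/\kappa\le3\Gamma h$. ∎

### B.1 Proof of Lemma 3

There are at most $T^2$ runs and $T$ sets $N_t$. Fix a $\sqrt\kappa$-net of the unit sphere with at most $(3/\sqrt\kappa)^d$ points.

Take a net point $z$ and a set $J$ as in (G1). By Hoeffding's inequality, the event in (3) holds in at least half of the rounds of $J$, except with probability $e^{-|J|/8}\le e^{-L}$. Moving $z$ by at most $\sqrt\kappa$ turns $|z^\top x|\ge2\sqrt\kappa$ into $|z^\top x|\ge\sqrt\kappa$. This gives (G1).

For a run with $|J|<\tau$, we have $w_J(\phi)^2\le\sum_{u\in J}\eta_u^2$. Since $\mathbb Ee^{\eta_u^2/(4\sigma^2)}=\sqrt2\le e^{1/2}$, this sum exceeds $\beta^2$ with probability at most $e^{4L-5L}=e^{-L}$.

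For a longer run, (G1) gives $A_J^{-1}\preceq2(\kappa\mathbf I+A_J)^{-1}$. Lemma 6(i) with $\mu=\kappa$ and $\epsilon=e^{-L}$ then gives $w_J(\phi)^2\le2\sigma^2(L+2L)\le\beta^2$.

The total failure probability of (G1) and (G2) is at most $3T^2(3/\sqrt\kappa)^de^{-L}\le\delta'$. Finally, (G3) is Lemma 6(i) with $\mu=\lambda$ and $\epsilon=\delta$, applied to the settled rounds of each of the $m$ parameters. ∎

### B.2 Proof of Lemma 4

Fix a user and induct over that user's periods. Suppose an empty model starts after at most $\ell$ rounds of a period with parameter $\phi$. While the period lasts, each change test compares two possibly empty runs with parameter $\phi$. By Lemma 2(i), (G2) and (6), every such test passes. So there is no flag or reset, the model is a run $P$, and $w_P(\phi)\le\beta$.

Suppose the period ends with a change to $\phi'$. Then $|P|\ge S_{\min}-\ell$, so (G1) and (7) give $A_P\succeq9\ell\,\mathbf I$. In case (a), also $A_P\succeq16\tau^2\mathbf I$. For any tail $Q$, (4) gives

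$$w_{P\cup Q}(\phi)\le\beta+\|Z_Q(\phi)\|\big/\sqrt{\lambda_{\min}(A_P)}.\tag{9}$$

*Case (a).* Consider the first $\tau$ rounds of the new period, up to the reset. We claim that each unflagged round $u$ has $w_{\{u\}}(\phi)\le4\beta$.

If this holds for the rounds stored so far, then $\|Z_Q(\phi)\|\le4\beta\tau$, and (9) gives $w_{P\cup Q}(\phi)\le2\beta$. Since $A_{\{u\}}\preceq\mathbf I\preceq A_{P\cup Q}$, Lemma 2(ii) proves the claim for the next unflagged round. Moreover $5\beta\le\Delta\sqrt\kappa\le1$, so $\|Z_Q(\phi)\|\le\tau\le\ell$.

By the claim and (G2), each unflagged round satisfies

$$|x_u^\top(\phi-\phi')|\le w_{\{u\}}(\phi)+w_{\{u\}}(\phi')\le5\beta<\sqrt\kappa\,\|\phi-\phi'\|.$$

If the $\tau$-th round is reached without an earlier reset, (G1) in the direction of $\phi-\phi'$ shows that at least half of the window is flagged. The alarm level is at most $1/40+1/4<1/2$, so a reset occurs in that round.

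*Case (b).* As long as there is no reset and $|Q|\le\ell$, the tail is a run with $s(P,Q)\le\upsilon^e$ and $A_Q\preceq\ell\,\mathbf I\preceq A_P$. Lemma 2(ii) gives $w_Q(\phi)\le3\beta$. Hence $\|Z_Q(\phi)\|\le3\beta\sqrt\ell\le\ell$, and (9) gives $w_{P\cup Q}(\phi)\le2\beta$.

The tail cannot reach length $\ell$, since (6), (G1) and (G2) would then give

$$8\beta<\|\phi-\phi'\|_{A_Q}\le w_Q(\phi)+w_Q(\phi')\le4\beta.$$

In both cases the next model starts within $\ell$ rounds, which completes the induction. ∎

### B.3 Proof of Lemma 5

By Lemma 4, the current model $H$ is a run with label $\phi_k$ and length at least $h-\ell$. Thus $A_H\succeq9\ell\,\mathbf I$.

Every model $J$ with label $\phi_k$ is pooled, since $\sigma^2s(H,J)\le8\beta^2$ by Lemmas 2(i) and 4. The cores of these models cover $N_t$. Outside $N_t$, each of them has only its tail and a run of at most $h$ unsettled rounds. By (4), (G2) and (7), it contributes norm at most $\ell+\beta\sqrt h\le2\ell$ to $Z_{V_t\setminus N_t}(\phi_k)$. There are at most $g_k$ such models.

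Now let $J$ be a pooled model with label $\phi'\ne\phi_k$. Suppose $|J|\ge\ell$. Then its core has at least $\ell$ rounds, because a model with a nonempty tail has a core of length at least $h-\ell$. By (G1), Lemma 2(ii) applies with $D=\frac12\kappa\ell\,\mathbf I$ and gives

$$8\beta<\|\phi_k-\phi'\|_D\le w_H(\phi_k)+\|\vartheta_H-\vartheta_J\|_D+w_J(\phi')\le2\beta+4\beta+2\beta,$$

a contradiction.

So $|J|<\ell$ and $A_J\preceq A_H$. Lemma 2(ii) now gives $w_J(\phi_k)\le6\beta$, and hence $\|Z_J(\phi_k)\|\le6\beta\sqrt\ell\le\gamma\ell$. There are at most $\Gamma$ nonempty models, and they are disjoint. Adding the contributions proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Let $X$ be uniform on $\{0.9,1\}$, and let the parameters be $\pm1$. Then $\lambda'=0.905$. Both $X$ and $X^2$ are sub-Gaussian with variance parameter $0.01<\lambda'^2/(8\log8)$. Assumptions 1–3 hold with $\Delta=\rho=1$ and $\gamma=2$. Call a round *contested* if its two arms differ. This has probability $1/2$, and a wrong choice then costs $0.1$.

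For a large integer $q$, put $W=\lceil e^{6q}\rceil$. Use $W^2$ blocks of $3qW$ rounds each. Divide the middle third of each block into $W$ windows of length $q$, and choose one window uniformly and independently in each block. Within the block, the parameter is $+1$ before that window and $-1$ from its start onward. Thus $T=3qW^3$, $\Gamma=2W^2$ and $p_1,p_2\ge1/3$. Every period has length at least $qW\ge T^{1/3}$.

Fix a block, and condition on the earlier history and the algorithm's random seed. Let $\mathbb P_j$ be the law when window $j$ is chosen, and let $\mathbb P_0$ be the law when the parameter stays $+1$. Define two events:

- $E_j$: the algorithm plays $0.9$ in some contested round of window $j$;
- $F_j$: $E_j$ occurs, and fewer than $q$ of $E_1,\dots,E_{j-1}$ occur.

At most $q$ of the $F_j$ can occur together, so $\sum_j\mathbb P_0(F_j)\le q$.

The event $F_j$ is determined by the end of window $j$. Up to then, $\mathbb P_j$ and $\mathbb P_0$ differ only in $q$ unit-variance Gaussian rewards, whose conditional means differ by at most $2$. The likelihood ratio therefore has second moment at most $e^{4q}$ under $\mathbb P_0$. Two applications of Cauchy–Schwarz give

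$$\frac1W\sum_j\mathbb P_j(F_j)\le\frac{e^{2q}}W\sum_j\sqrt{\mathbb P_0(F_j)}\le e^{2q}\sqrt{q/W}\le\sqrt q\,e^{-q}.$$

The chosen window $j$ has at least $q/4$ contested rounds, except with probability $e^{-q/8}$. Suppose it does, and that $F_j$ fails. Then either the algorithm errs in all of those rounds, or it has erred in $q$ earlier windows. So the block costs at least $q/40$, except with probability $\epsilon_q=\sqrt q\,e^{-q}+e^{-q/8}$.

By Markov's inequality, at least half of the blocks cost this much with probability at least $1-2\epsilon_q$. On that event $R_T\ge\Gamma q/160$. By averaging, the same probability bound holds for some fixed choice of windows. Since $\log T=(18+o(1))q$, the theorem follows. ∎

## Appendix D. Technical lemmas

**Lemma 6** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11). *Fix a non-random set $J$ of rounds, $\mu>0$ and $\epsilon\in(0,1)$. Let $J_t=\{u\in J:u<t\}$ and $U_t=\mu\mathbf I+A_{J_t}$.*

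*(i) With probability at least $1-\epsilon$, for all $t\le T+1$,*

$$\Big\|\sum_{u\in J_t}\eta_ux_u\Big\|_{U_t^{-1}}^2\le\sigma^2\Big(d\log\Big(1+\frac{|J_t|}{d\mu}\Big)+2\log\frac1\epsilon\Big).$$

*(ii) Deterministically, $\sum_{t\in J}\min\big(1,\|x_t\|_{U_t^{-1}}^2\big)\le2d\log\big(1+|J|/(d\mu)\big)$.*

**Lemma 7** (Hoeffding's inequality). *The average of $N$ independent $[0,1]$-valued variables falls below its mean by at least $a>0$ with probability at most $e^{-2Na^2}$.*
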